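\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\Var}{\mathrm{Var}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}~}

\title{Sharp Constants for Non-Negative $L_1$-Approximating Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Mehrotra, and Zampetakis showed that a set of Gaussian surface area $\Gamma$ can be $\eps$-approximated in $L_1$-norm by a \emph{non-negative} polynomial of degree $O(\Gamma^2\eps^{-2}\log(1/\eps))$. Their construction pays for non-negativity by doubling the degree. We determine how much must be paid as $\eps\to0$.

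In the worst case over subsets of the line, the optimal degree is $(2c_\star^2+o(1))\Gamma^2/\eps^2$, where $c_\star\approx0.8486$ is the bandwidth at which the top prolate spheroidal eigenvalue equals $1/2$. This is $(4c_\star/\pi)^2\approx1.167$ times the unconstrained degree. We also find the asymptotically optimal degree for \emph{every} individual set of finite surface area, in \emph{every} dimension. There, non-negativity multiplies the degree by a universal constant strictly between $1.06$ and $(4c_\star/\pi)^2$, a lower bound of $-0.04$ on the range is free, and sandwiching costs a factor of at least $16$. The main tool is a sharp version of Favard's inequality for non-negative approximants.
\end{abstract}

\section{Introduction and Main Results}

The running time of polynomial regression over $\R^d$ is exponential in the degree needed to approximate the target concept in $L_1$-norm \cite{KKMS08}. Under the Gaussian distribution, this degree is $O(\Gamma^2\eps^{-2}\log(1/\eps))$ for sets of Gaussian surface area (GSA) at most $\Gamma$ \cite{KOS08,PSW26}. Some applications also constrain the polynomial pointwise. Testable learning uses \emph{sandwiching} pairs $p_{\rm down}\le\one_H\le p_{\rm up}$ (see \cite{KSV26}), and smoothed positive-only learning uses approximants that are bounded below \cite{LMZ26b}.

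Lee, Mehrotra, and Zampetakis \cite{LMZ26a} obtained non-negative approximants by squaring the usual ones, which costs a factor of $2$ in the degree. They asked how far apart ordinary, lower-bounded, and sandwiching approximation are. We measure these gaps with the following quantities, where $\gamma_d$ is the standard Gaussian measure.

\begin{definition}[Lower-Bounded $L_1$-Degree]
For a Borel set $H\subseteq\R^d$ and $C\in[0,\infty]$, let
\[
E_k^C(H)\coloneqq\min\bigl\{\|q-\one_H\|_{L_1(\gamma_d)}\;:\;\deg q\le k,\ \ q\ge-C\text{ on }\R^d\bigr\}\,,
\]
and let $\deg^C_\eps(H)$ be the least $k$ with $E_k^C(H)\le\eps$.
\end{definition}

Here $C=0$ is non-negative approximation and $C=\infty$ is ordinary approximation. As these quantities ignore null sets, we take the GSA to be the Gaussian perimeter $\Gamma(H)=\int\varphi\,d|D\one_H|$, where $\varphi$ is the Gaussian density. It never exceeds the Minkowski content used in \cite{KOS08}, and the two agree for convex bodies and for finite unions of non-degenerate intervals.

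Our main finding is that non-negativity has a strictly positive price, far below $2$, which is governed by a time--frequency concentration problem. Let $\PW_c$ be the space of $f\in L_2(\R)$ whose Fourier transform $\widehat f(\xi)=\int f(x)e^{-ix\xi}dx$ is supported in $[-c,c]$, and let
\[
\lambda(c)\coloneqq\max_{0\neq f\in\PW_c}\ \frac{\int_{-1}^1|f|^2}{\int_\R|f|^2}\,.
\]
This is the top prolate spheroidal eigenvalue, which increases continuously from $0$ to $1$ \cite{SP61}. Define $c_\star$ by $\lambda(c_\star)=1/2$. Numerically $c_\star\approx0.8486$, and we verify below that $0.84<c_\star<0.85$.

\begin{theorem}[Worst Case on the Line]\label{thm:line}
Fix $\Gamma>0$. As $\eps\to0$, with maxima over Borel sets $H\subseteq\R$,
\[
\max_{\Gamma(H)\le\Gamma}\deg^0_\eps(H)=\bigl(2c_\star^2+o(1)\bigr)\frac{\Gamma^2}{\eps^2}
\qquad\text{and}\qquad
\max_{\Gamma(H)\le\Gamma}\deg^\infty_\eps(H)=\Bigl(\frac{\pi^2}{8}+o(1)\Bigr)\frac{\Gamma^2}{\eps^2}\,.
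\]
\end{theorem}

Thus, on the line, the factor $2$ can be lowered to $(4c_\star/\pi)^2\approx1.167$ and no further. Moreover, in no dimension can the degree bound of \cite{LMZ26a} be improved beyond $(2c_\star^2-o(1))\Gamma^2/\eps^2$. Indeed, averaging an approximant of $H\times\R^{d-1}$ over the last $d-1$ coordinates keeps it non-negative and increases neither its degree nor its error.

The hard sets in Theorem~\ref{thm:line} depend on $\eps$. Our second result treats every fixed set. Let $\B_\alpha$ be the space of bounded continuous $F\colon\R\to\R$ whose distributional Fourier transform is supported in $[-\alpha,\alpha]$. Let $u\coloneqq\one_{(0,\infty)}$, write $\|\cdot\|_p$ for norms under Lebesgue measure, and define
\[
\kappa(C)\coloneqq\inf\bigl\{\|F-u\|_1\;:\;F\in\B_1,\ F\ge-C\bigr\}\,.
\]

\begin{theorem}[Every Set in Every Dimension]\label{thm:every}
Let $H\subseteq\R^d$ be a Borel set with $0<\Gamma(H)<\infty$.
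\begin{enumerate}
\item[(i)] For every $C\in[0,\infty]$, as $\eps\to0$,
\[
\deg_\eps^C(H)=\Bigl(\frac{\kappa(C)^2}{2}+o(1)\Bigr)\frac{\Gamma(H)^2}{\eps^2}\,.
\]
For finite $C$, the upper bound is achieved by polynomials $q$ such that $q+C$ is a sum of squares.
\item[(ii)] There is a constant $C_\star\in(0.03,0.04)$ such that $\kappa(C)=\pi/2$ for $C\ge C_\star$ and $\kappa(C)>\pi/2$ for $C<C_\star$. Further, $1.62<\kappa(0)<2c_\star$.
\item[(iii)] Sandwiching polynomials for $H$ with expected gap at most $\eps$ have degree at least $(2\pi^2-o(1))\Gamma(H)^2/\eps^2$.
\end{enumerate}
\end{theorem}

Hence no set is approximated at a better rate than $\Gamma(H)^2/\eps^2$, and no fixed set needs the factor $\log(1/\eps)$. The $o(1)$ terms depend on $H$, but the limiting ratios between the degrees do not:
\begin{center}
\begin{tabular}{l|l}
Constraint & Degree relative to ordinary approximation\\ \hline
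range in $[-0.04,\infty)$ & $1$\\
non-negative, or a sum of squares & $(2\kappa(0)/\pi)^2\in(1.06,\,1.18)$\\
sandwiching & at least $16$
\end{tabular}
\end{center}
The strict inequality $\kappa(0)<2c_\star$ reveals a further difference. Per unit of surface area, half-lines are asymptotically the hardest subsets of $\R$ for ordinary approximation, but not for non-negative approximation.

Behind the constant $c_\star$ is the following inequality. Its classical counterpart, in which $F$ may change sign, is Favard's inequality, with sharp constant $\pi/2$ in place of $2c_\star$.

\begin{theorem}[Non-Negative Favard Inequality]\label{thm:favard}
Let $f\colon\R\to[0,\infty)$ be integrable, with total variation $\Var(f)<\infty$. Then, for every $\alpha>0$,
\[
\inf_{F\in\B_\alpha,\ F\ge0}\|F-f\|_1\le\frac{2c_\star}{\alpha}\,\Var(f)\,.
\]
Equality holds when $f$ is the indicator of an interval of length $4c_\star/\alpha$.
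\end{theorem}

\paragraph{Notation and standard facts.}
Throughout the proofs,
\[
h\coloneqq\one_H\,,\qquad\sigma\coloneqq\sqrt{2k}\,,\qquad\text{and}\qquad\ell\coloneqq2c_\star\,.
\]
We work with errors rather than degrees. If $E_k$ is non-increasing and $\sigma E_k\to A\in(0,\infty)$, then the least $k$ with $E_k\le\eps$ is $(A^2/2+o(1))/\eps^2$, and likewise for one-sided bounds. By the Paley--Wiener theorem, $\B_\alpha$ consists of the entire functions of exponential type at most $\alpha$ that are real and bounded on $\R$.

\begin{lemma}[\cite{Boa54,Vaa85}]\label{lem:facts}
The following hold.
\begin{enumerate}
\item[(a)] If $F\in\B_\alpha$, then $\|F^{(m)}\|_\infty\le\alpha^m\|F\|_\infty$ for all $m$, and $\|F\|_\infty=O(\alpha\|F\|_1)$.
\item[(b)] If $F\in\B_\alpha$ and $F\ge0$, then $F=f_1^2+f_2^2$ with $f_1,f_2\in\B_{\alpha/2}$.
\item[(c)] The minimum of $\|F-u\|_1$ over $F\in\B_\pi$ is $1/2$. It is attained only by the function $K$ given, for $x>0$, by
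\[
K(-x)=1-K(x)=\frac{\sin\pi x}{2\pi}\Bigl(\frac1x+2\sum_{n\ge1}\frac{(-1)^n}{x+n}\Bigr)=\frac{\sin\pi x}{2\pi}\int_0^\infty e^{-xt}\tanh\frac t2\,dt\,.
\]
\item[(d)] If $F\in\B_1$ and either $F\ge u$ or $F\le u$ almost everywhere, then $\|F-u\|_1\ge\pi$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:favard}}

\paragraph{The prolate function.}
Let $I=[-1,1]$. The number $\lambda(c)$ is the top eigenvalue of the operator on $L_2(I)$ with kernel $\frac{\sin c(x-y)}{\pi(x-y)}$ \cite{SP61}. We bound it below by the Rayleigh quotient of a constant and above by the Hilbert--Schmidt norm. Taylor's inequalities for the sine and cosine then give
\[
1-\frac{c^2}{9}+\frac{2c^4}{225}-\frac{c^6}{2205}\ \le\ \frac{\pi\lambda(c)}{2c}\ \le\ \Bigl(1-\frac{2c^2}{9}+\frac{32c^4}{675}\Bigr)^{1/2}.
\]
Hence $\lambda(0.84)<1/2<\lambda(0.85)$. Now fix $c=c_\star$. Since $2c<\pi$, the kernel is positive on $I\times I$. So the maximizer $\psi\in\PW_c$ is unique up to scaling, and we may take it real, even, and positive on $I$, with $\psi(0)=1$. The eigenvalue equation $\psi(x)=2\int_I\frac{\sin c(x-y)}{\pi(x-y)}\psi(y)\,dy$ holds on all of $\R$ and shows that $\psi(x)$ and $\psi'(x)$ are $O(1/|x|)$.

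Let $s\coloneqq1-2\cdot\one_I$. Since $\lambda(c)=1/2$, every $f\in\PW_c$ satisfies
\begin{equation}\label{eq:psd}
\int_\R s\,|f|^2\ge0\qquad\text{and}\qquad\int_\R s\,\psi f=0\,.
\end{equation}
The inequality is strict unless $f$ is a multiple of $\psi$. The identity holds because $\psi$ is a null vector of a positive semidefinite form.

All zeros of $\psi$ are real. Otherwise, a non-real zero $z_0$ would give a second maximizer $\psi(z)(z-\bar z_0)/(z-z_0)$. By Hadamard's theorem,
\[
\psi(z)=\prod_{j\ge1}\bigl(1-z^2/z_j^2\bigr)\,,\qquad\text{where}\quad1<z_1\le z_2\le\cdots\quad\text{and}\quad\sum_j z_j^{-2}<\infty\,.
\]
The key step is to interpolate a step function doubly at these zeros and simply at one endpoint of $I$.

\begin{lemma}\label{lem:step}
There is a function $V\in\B_1$ with $\|V-u\|_1=\ell$ and $|V(x)-u(x)|=O(1/(1+x^2))$ such that
\[
V\ge0\ \text{ on }\R\,,\qquad V\ge\tfrac12\ \text{ on }[0,\infty)\,,\qquad\text{and}\qquad V\ge1\ \text{ on }[2\ell,\infty)\,.
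\]
Moreover, $\kappa(0)<\ell$.
\end{lemma}

\begin{proof}
Let $\omega(z)\coloneqq(1-z)\psi(z)^2$ and $X\coloneqq Y_0+\sum_{j\ge1}(Y_j+Y_j')/z_j$. Here all the variables are independent, $Y_0$ is standard exponential, and the others have density $e^{-|t|}/2$. The series converges almost surely, $X$ has a density bounded by $1$, and $\E[e^{zX}]=1/\omega(z)$ in the strip $-z_1<\operatorname{Re}z<1$. The functions
\[
J_+(z)\coloneqq\E[e^{zX}\one_{X>0}]\qquad\text{and}\qquad J_-(z)\coloneqq\E[e^{zX}\one_{X\le0}]
\]
are analytic for $\operatorname{Re}z<1$ and $\operatorname{Re}z>-z_1$ respectively. Since $\omega\cdot(J_++J_-)=1$ in the strip, the formulas
\begin{equation}\label{eq:W}
W(z)\coloneqq\omega(z)J_+(z)\quad(\operatorname{Re}z<1)\,,\qquad W(z)\coloneqq1-\omega(z)J_-(z)\quad(\operatorname{Re}z>-z_1)
\end{equation}
define one entire function. The functions $J_+(-z)$ and $J_-(z)$ and their first derivatives are bounded on $\operatorname{Re}z\ge0$. For real $z=x>0$, the density bound shows that the functions are at most $1/x$ and the derivatives are at most $1/x^2$ in absolute value. Hence $W\in\B_{2c}$ and $W(x)-u(x)=O(x^{-2})$.

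\emph{Signs.} We have $\omega\ge0$ on $(-\infty,1]$ and $\omega\le0$ on $[1,\infty)$. So \eqref{eq:W} gives $W\ge0$ on $(-\infty,1]$, $W\le1$ on $I$, and $W\ge1$ on $[1,\infty)$. With $v\coloneqq\one_{(-1,\infty)}$, it follows that
\begin{equation}\label{eq:sign}
|W-v|=s\cdot(W-v)\qquad\text{almost everywhere}\,.
\end{equation}
Also, $W=J_+/(J_++J_-)$ is increasing on $[-1,1)$, because $J_+$ increases and $J_-$ decreases.

\emph{The value at $-1$.} On the two half-planes in \eqref{eq:W},
\[
W'/\psi=\pm\bigl[(2(1-z)\psi'-\psi)J_\pm+(1-z)\psi J_\pm'\bigr]\,.
\]
So $W'/\psi$ is entire, has type at most $c$, and is $O(1/|x|)$ on $\R$. Therefore it lies in $\PW_c$. By \eqref{eq:psd} and $W(1)=1$,
\[
0=\int sW'=1-2\bigl(W(1)-W(-1)\bigr)=2W(-1)-1\,.
\]
Hence $W\ge1/2$ on $[-1,\infty)$.

\emph{The error.} The even function $G(z)\coloneqq W(z)+W(-z)-1$ satisfies
\[
G(z)=\psi(z)^2\bigl[(z-1)J_-(z)+(z+1)J_+(-z)\bigr]\qquad(\operatorname{Re}z\ge0)\,.
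\]
As before, $G/\psi\in\PW_c$, and so $\int sG=0$. Since $s$ is even and $v(x)+v(-x)=1+\one_I(x)$ almost everywhere, \eqref{eq:sign} yields
\[
2\|W-v\|_1=\int s\,(G-\one_I)=2\,.
\]
Thus $V(x)\coloneqq W(x/\ell-1)$ has all the listed properties.

\emph{Strictness.} Let $f(x)\coloneqq\psi(x)/(x-z_1)\in\PW_c$ and $g\coloneqq-xf^2=-\psi f-z_1f^2$. Then $g\in\B_{2c}\cap L_1$, and $\int sg<0$ by \eqref{eq:psd}. Since $g\ge0$ on $(-\infty,0]$ and $W\ge1/2$ on $[0,\infty)$, we have $W+tg\ge0$ for small $t>0$. Since $W\ne v$ almost everywhere, \eqref{eq:sign} shows that $\|W+tg-v\|_1$ has derivative $\int sg<0$ at $t=0$. Rescaling gives $\kappa(0)<\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:favard}]
Call a bounded interval $(a,b)$ \emph{long} if $b-a>2\ell/\alpha$, and \emph{short} otherwise. We approximate the indicator of a short interval by $0$ and that of a long interval by
\begin{equation}\label{eq:interval}
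V_{a,b}(x)\coloneqq V(\alpha(x-a))+V(\alpha(b-x))-1\,.
\end{equation}
This function lies in $\B_\alpha$ and is non-negative. Indeed, on $[a,b]$ both copies of $V$ are at least $1/2$, while outside $[a,b]$ one is at least $1$ and the other is at least $0$. For both kinds of interval, the error is at most $2\ell/\alpha$.

Decomposing into level sets writes a non-negative, compactly supported step function $f$ as $\sum_jt_j\one_{I_j}$, with intervals $I_j$, weights $t_j>0$, and $2\sum_jt_j=\Var(f)$. This proves the inequality for such $f$. A general $f$ is an $L_1$-limit of such step functions with no larger variation: average over a fine grid and truncate.

For the equality case, rescale so that $\alpha=2c_\star$ and $f=\one_I$. By Lemma~\ref{lem:facts}(b), an integrable $F\ge0$ in $\B_{2c_\star}$ is a sum of two squares of functions in $\PW_{c_\star}$. So $\int sF\ge0$ by \eqref{eq:psd}, and $\|F-\one_I\|_1\ge\int s\,(F-\one_I)\ge2=\Var(\one_I)$.
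\end{proof}

\subsection{From Polynomials to Band-Limited Functions and Back}

The next two lemmas explain why the factor of $2$ from squaring can be recovered. In $L_2(\gamma_d)$, degree $k/2$ resolves frequencies up to $\sqrt{k/2}$. So squares of degree $k$ reach frequency $2\sqrt{k/2}=\sigma$. In $L_1(\gamma_1)$, no polynomial of degree $k$ reaches further.

Let $\Pi$ denote truncation of the Hermite expansion to degree at most $k/2$, and let $|\nabla^mg|$ be the Euclidean norm of the tensor of $m$-th derivatives of $g$.

\begin{lemma}\label{lem:square}
Let $\delta\in(0,1/4)$ and let $g\colon\R^d\to\R$ be smooth, with $\|\nabla^mg\|_{L_2(\gamma_d)}\le A\,((\frac12-\delta)\sigma)^m$ for all $m\ge0$. Then
\[
\|(\Pi g)^2-g^2\|_{L_1(\gamma_d)}\le2A^2(1-2\delta)^{\lfloor\delta k\rfloor/2}\,.
\]
\end{lemma}

\begin{proof}
Let $g_j$ be the degree-$j$ Hermite component of $g$ and let $m=\lfloor\delta k\rfloor$. Then
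\[
A^2\Bigl(\frac{(1-2\delta)^2k}{2}\Bigr)^m\ge\|\nabla^mg\|^2_{L_2(\gamma_d)}=\sum_{j\ge m}\frac{j!}{(j-m)!}\|g_j\|^2_{L_2(\gamma_d)}\ge\Bigl(\frac{(1-2\delta)k}{2}\Bigr)^m\|g-\Pi g\|^2_{L_2(\gamma_d)}\,.
\]
Since $\|g+\Pi g\|_{L_2(\gamma_d)}\le2A$, the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:blowup}
Let $U$ be a neighborhood of $x_0\in\R$. Along a sequence $k\to\infty$, let $q_k$ be univariate polynomials of degree at most $k$ and let $h_k$ be indicator functions. Suppose that $\sigma\|q_k-h_k\|_{L_1(\gamma_1)}$ is bounded and that $h_k(x_0+y/\sigma)\to w(y)$ for almost every $y$. Then there is $F\in\B_1$ with
\[
\liminf_k\ \sigma\int_U|q_k-h_k|\,d\gamma_1\ \ge\ \varphi(x_0)\,\|F-w\|_1\,.
\]
If all $q_k\ge-C$, then $F\ge-C$. If all $q_k\ge h_k$, then $F\ge w$ almost everywhere, and likewise for $\le$.
\end{lemma}

\begin{proof}
Pass to a subsequence that realizes the limit inferior. With $x=x_0+y/\sigma$, define
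\[
G_k(y)\coloneqq\frac{q_k(x)\varphi(x)}{\varphi(x_0)}\qquad\text{and}\qquad w_k(y)\coloneqq\frac{h_k(x)\varphi(x)}{\varphi(x_0)}\,.
\]
The $w_k$ are uniformly bounded and converge to $w$ almost everywhere. The differences $G_k-w_k$ are bounded in $L_1(\R)$, so along a further subsequence they converge weak-$*$ to a finite signed measure $\nu$. By lower semicontinuity on bounded open intervals, the limit inferior in the statement is at least $\varphi(x_0)|\nu|(\R)$. Further, $G_k\to F\coloneqq w+\nu$ as tempered distributions, and the pointwise constraints pass to the limit.

It remains to show that $\widehat F$ is supported in $[-1,1]$. Then $F$ equals its convolution with a Schwartz function, so it is bounded and continuous.

The Fourier transform of $q_k\varphi$ is $p(\xi)e^{-\xi^2/2}$ for a polynomial $p$ of degree at most $k$. For large $k$, it is bounded on $\R$ by $\|q_k\|_{L_1(\gamma_1)}\le2$. The function
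\[
\Psi(\zeta)\coloneqq p\bigl(\sigma(\zeta+\zeta^{-1})/2\bigr)\,\zeta^{-k}\exp\bigl(-k(1+\zeta^{-2})/2\bigr)
\]
is analytic on $|\zeta|\ge1$, including at infinity. At $\zeta=e^{i\theta}$, its modulus is $|p(\xi)|e^{-\xi^2/2}$ with $\xi=\sigma\cos\theta$. So $|\Psi|\le2$ by the maximum principle. Taking $\zeta=\pm e^\theta$ with $\theta>0$ gives
\[
|p(\xi)|e^{-\xi^2/2}\le2\exp\bigl(-k(\tfrac12\sinh2\theta-\theta)\bigr)\qquad\text{at }\ \xi=\pm\sigma\cosh\theta\,.
\]
Since $|\widehat{G_k}(\eta)|=\sigma|\widehat{q_k\varphi}(\sigma\eta)|/\varphi(x_0)$, we get $\widehat{G_k}\to0$ uniformly on $|\eta|\ge1+\delta$, for every $\delta>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:line}}

We show that $\sigma\sup_HE^0_k(H)\to\ell\Gamma$ and $\sigma\sup_HE^\infty_k(H)\to\pi\Gamma/2$.

\paragraph{Lower bounds.}
Given $0<\Gamma'<\Gamma$, choose distinct points $x_1,\dots,x_N$ with $2\sum_i\varphi(x_i)=\Gamma'$, and let
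\[
H_k\coloneqq\bigcup_{i}\,[x_i-\ell/\sigma,\ x_i+\ell/\sigma]\,.
\]
Then $\Gamma(H_k)\le\Gamma$ for large $k$. Along any subsequence on which $\sigma E_k^0(H_k)$ is bounded, apply Lemma~\ref{lem:blowup} on disjoint neighborhoods of the $x_i$, with $w=\one_{[-\ell,\ell]}$. By the equality case of Theorem~\ref{thm:favard}, $\|F-w\|_1\ge2\ell$ for all non-negative $F\in\B_1$. Hence $\liminf\sigma E_k^0(H_k)\ge\ell\Gamma'$.

For ordinary approximation, fix a finite union of intervals with GSA $\Gamma$. Applying Lemma~\ref{lem:blowup} and Lemma~\ref{lem:facts}(c) at each endpoint gives the lower bound $\pi\Gamma/2$.

\paragraph{Upper bounds.}
Fix $\delta\in(0,1/4)$, and set $\alpha=(1-2\delta)\sigma$, $L=2\sqrt{\log\sigma}$, and $\rho=1/\log\sigma$. All estimates below are uniform over $H$ with $\Gamma(H)\le\Gamma$. Replacing $H$ by $H\cap[-L,L]$ changes $h$ by at most $\sigma^{-2}$ in $L_1(\gamma_1)$ and increases the GSA by $o(1)$. Up to a null set, $H$ is now a finite union of intervals with disjoint closures.

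Let $F\ge0$ be the sum of the functions \eqref{eq:interval} over the long intervals of $H$, and let $S$ be the set of their endpoints. Then $|F-h|$ is at most the indicator of the short intervals plus $\sum_{a\in S}e_a$, where
\[
e_a(x)\coloneqq|V-u|\bigl(\pm\alpha(x-a)\bigr)=O\Bigl(\frac{1}{1+\sigma^2(x-a)^2}\Bigr)\qquad\text{and}\qquad\int e_a=\frac\ell\alpha\,.
\]
An interval of length $2\ell/\alpha$ contains at most two points of $S$. Therefore $\|F\|_\infty=O(1)$, and
\begin{equation}\label{eq:spacing}
\sum_{a\in S:\,|x-a|>D}e_a(x)=O\Bigl(\frac1{\sigma D}\Bigr)\qquad\text{for all }D\ge\rho\,.
\end{equation}
Since $\rho L\to0$, the density $\varphi$ varies by a factor $1+o(1)$ within distance $\rho$ of any endpoint. So the short intervals and the parts of the $e_a$ with $|x-a|\le\rho$ have total Gaussian integral at most $(1+o(1))\ell\Gamma/\alpha$.

The parts with $|x-a|>\rho$ contribute $o(1/\sigma)$, as follows.
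\begin{itemize}
\item At most $\Gamma/\varphi(L/2)=O(\sqrt\sigma)$ endpoints have $|a|\le L/2$. Each contributes $O((\sigma\rho)^{-2})$.
\item By \eqref{eq:spacing}, the other endpoints together contribute $O(1/(\sigma L))$ at points $|x|\le L/4$. They contribute $O(1/(\sigma\rho))$ at points $|x|>L/4$, and these points have Gaussian measure at most $\sigma^{-1/8}$.
\end{itemize}
Thus $\|F-h\|_{L_1(\gamma_1)}\le(1+o(1))\ell\Gamma/\alpha$. Write $F=f_1^2+f_2^2$ with $f_i\in\B_{\alpha/2}$, and let $q\coloneqq(\Pi f_1)^2+(\Pi f_2)^2$. By Lemma~\ref{lem:facts}(a) and Lemma~\ref{lem:square}, $\|q-F\|_{L_1(\gamma_1)}$ is exponentially small in $k$. Letting $\delta\to0$ gives $\limsup\sigma\sup_HE_k^0(H)\le\ell\Gamma$.

For ordinary approximation, repeat the argument with $K(\cdot/\pi)$ in place of $V$ and $\pi/2$ in place of $\ell$. The required decay follows from $\tanh(t/2)\le t/2$ in Lemma~\ref{lem:facts}(c). In the last step, factor $F+\|F\|_\infty$ and subtract the constant afterwards. \qed

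\subsection{Proof of Theorem~\ref{thm:every}}

We first prove part (ii). We then show that $\sigma E^C_k(H)\to\kappa(C)\Gamma(H)$, which is part (i), and obtain part (iii) along the way.

\paragraph{The threshold $C_\star$.}
Define $C_\star\coloneqq-\min K$. By Lemma~\ref{lem:facts}(c) and rescaling, $\kappa(C)\ge\pi/2$, with equality if $C\ge C_\star$. The infimum defining $\kappa(C)$ is attained. Indeed, for a minimizing sequence $F_n$, the differences $F_n-V$ are bounded in $L_1$. By Lemma~\ref{lem:facts}(a), the $F_n$ are then uniformly bounded and uniformly Lipschitz, and Fatou's lemma applies to a locally uniform subsequential limit. Since $K$ is the unique unconstrained minimizer, $\kappa(C)>\pi/2$ for $C<C_\star$.

To locate $C_\star$, note that $K\ge0$ on $[-1,\infty)$ and that $-K(-3/2)=\frac{5}{3\pi}-\frac12>0.03$. For $x\ge1$,
\[
|K(-x)|\le\frac{|\sin\pi x|}{4\pi x^2}\le\frac1{8\pi}<0.04\,.
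\]
Here $|\sin\pi x|\le x^2/2$ is clear for $x\ge\sqrt2$. On $[1,\sqrt2]$, it follows by bounding the concave function $|\sin\pi x|$ by its tangent at $4/3$.

\paragraph{The value of $\kappa(0)$.}
Lemma~\ref{lem:step} gives $\kappa(0)<2c_\star$. For the numerical lower bound, we use known properties of the zeros $\pm\tau_n$ of the H\"ormander--Bernhardsson extremal function \cite{HB93}.

\begin{lemma}[{\cite[(1.3), (1.4), (2.5), and Theorem 1.2]{BORS25}}]\label{lem:hb}
There are numbers $M\in(0.5409,0.5410)$ and $0=\tau_0<\tau_1<\tau_2<\cdots$ with the following properties. The function $s_0$ that equals $(-1)^n$ on $\tau_n<|x|<\tau_{n+1}$ satisfies $\int s_0G=G(0)/M$ for every integrable $G\in\B_\pi$. Further, there are coefficients $a_m\ge0$ such that the numbers $\Delta_n\coloneqq n+\frac12-\tau_n$, $n\ge1$, satisfy
\[
\Delta_n=\sum_{m\ge1\text{ odd}}a_m\bigl(n+\tfrac12\bigr)^{-m}\qquad\text{and}\qquad\frac1M=2+4\sum_{n\ge1}(-1)^n\Delta_n\,.
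\]
\end{lemma}

Let $v\coloneqq\one_{(\tau_1,\infty)}$ and let $F\in\B_\pi$ be non-negative, with $F-v$ integrable. Applying the lemma to $G(x)=F(x)+F(-x)-1$ gives
\[
2\|F-v\|_1\ge2\int s_0\,(F-v)=\int s_0\,\bigl(G+\one_{[-\tau_1,\tau_1]}\bigr)=\frac{2F(0)-1}{M}+2\tau_1\ge2\tau_1-\frac1M\,.
\]
Next, the sum $\sum_{n\ge1}(-1)^{n+1}(\frac{3}{2n+1})^m$ equals $3(1-\frac\pi4)>0.6438$ for $m=1$, and it is at least $1-(3/5)^3>0.6438$ for $m\ge3$. Hence
\[
0.6438\,\Delta_1\le\sum_{n\ge1}(-1)^{n+1}\Delta_n=\frac{2-1/M}{4}<0.0379\,,
\]
so $\tau_1>1.4411$. Translating and rescaling, $\kappa(0)\ge\pi(\tau_1-\frac1{2M})>0.5167\,\pi>1.62$. This proves part (ii).

\paragraph{Lower bounds.}
Let $q_k\ge-C$ have degree at most $k$. Pass to a subsequence along which the measures $\mu_k\coloneqq\sigma|q_k-h|\,\gamma_d$ have total mass tending to some $\Lambda<\infty$. We must show that $\Lambda\ge\kappa(C)\Gamma(H)$.

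Fix an open set $U$ and a unit vector $n$, and consider the lines $t\mapsto z+tn$ with $z\in n^\perp$. We use the slicing theorem for functions of bounded variation \cite[Theorem 3.103]{AFP00}. On almost every line, $h$ agrees almost everywhere with a step function with a locally finite set of jumps. If $J_z$ is the set of jumps $t$ with $z+tn\in U$, and $\varphi_1$ is the density of $\gamma_1$, then
\[
\int_U\varphi\,d|\langle n,Dh\rangle|=\int_{n^\perp}\sum_{t\in J_z}\varphi_1(t)\,d\gamma_{d-1}(z)\,.
\]
On each such line and for each $\eta>0$,
\[
\liminf_k\ \sigma\int_\R\bigl(\one_U(z+tn)+\eta\bigr)\,|q_k-h|(z+tn)\,d\gamma_1(t)\ \ge\ \kappa(C)\sum_{t\in J_z}\varphi_1(t)\,.
\]
Indeed, suppose the left side is finite and take a subsequence realizing it. The term $\eta$ supplies the boundedness needed in Lemma~\ref{lem:blowup}. We apply that lemma on disjoint neighborhoods of any finitely many points of $J_z$, with $w(y)=u(\pm y)$.

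Integrating over $z$ with Fatou's lemma and letting $\eta\to0$ gives
\begin{equation}\label{eq:local}
\liminf_k\mu_k(U)\ge\kappa(C)\int_U\varphi\,d|\langle n,Dh\rangle|\,.
\end{equation}
Write $Dh=n_H|Dh|$, where $n_H$ is the unit normal. Partition the sphere into finitely many Borel cells of diameter at most $\delta$, and pick a point $n_i$ in cell $i$. By inner regularity, there are disjoint compact sets $A_i$, together carrying all but $\delta$ of the measure $\varphi|Dh|$, such that $n_H$ lies in cell $i$ on $A_i$. Summing \eqref{eq:local} over disjoint open sets $U_i\supseteq A_i$, with directions $n_i$, yields $\Lambda\ge\kappa(C)(1-\delta)(\Gamma(H)-\delta)$. Letting $\delta\to0$ proves the lower bound in part (i).

If instead all $q_k\ge h$, or all $q_k\le h$, the same argument with Lemma~\ref{lem:facts}(d) gives $\Lambda\ge\pi\Gamma(H)$. So a sandwiching pair of degree $k$ has expected gap at least $(2\pi-o(1))\Gamma(H)/\sigma$, which proves part (iii).

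\paragraph{Upper bound: the construction.}
Since $\kappa(\infty)=\kappa(C_\star)$, we may assume $C<\infty$. Let $F$ attain $\kappa(C)$. Fix $\delta\in(0,1/4)$, and set
\[
\alpha\coloneqq(1-4\delta)\sigma\qquad\text{and}\qquad r\coloneqq1/(\delta\sigma)\,,
\]
so that $\alpha r$ does not depend on $k$. Fix a real Schwartz function $\chi$ on $\R^d$ with $\int\chi^2=1$ and with $\widehat\chi$ supported in the unit ball. Let $\chi_y(x)\coloneqq r^{-d/2}\chi((x-y)/r)$, so that $\int\chi_y(x)^2dy=1$ for every $x$. Implied constants may now depend on $d$, $C$, $\delta$, $F$, and $\chi$.

Near each point $y$, we approximate $h$ by a \emph{model}. A model is either one of the constants $0$ and $1$, or a function $x\mapsto F(\alpha(\langle n,x\rangle-b))$ with $|n|=1$ and $b\in\R$. Let
\[
e_k(y)\coloneqq\inf_{G\text{ a model}}\ \int_{|x-y|<\sqrt r}\chi_y(x)^2\,|G(x)-h(x)|\,dx\,.
\]
The infimum is unchanged if $(n,b)$ is restricted to a countable dense set. So we can choose models $G_y$ from a countable list, measurably in $y$, that attain it up to $1/k$.

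By Lemma~\ref{lem:facts}(b), $G_y+C=f_{y,1}^2+f_{y,2}^2$, where the $f_{y,i}$ are uniformly bounded and have Fourier support in the ball of radius $\alpha/2$. With $L\coloneqq\log\sigma$, define
\[
q\coloneqq-C+\int_{|y|\le L}\ \sum_{i=1}^2\bigl(\Pi(\chi_yf_{y,i})\bigr)^2\,dy\,.
\]
Then $\deg q\le k$. Also, $q+C$ has a positive semidefinite Gram matrix, so it is a finite sum of squares.

Each product $\chi_yf_{y,i}$ has norm $O(1)$ in $L_2(\R^d)$ and Fourier support in the ball of radius $\alpha/2+1/r=(\frac12-\delta)\sigma$. By Plancherel's theorem and $\varphi\le1$, it satisfies the hypothesis of Lemma~\ref{lem:square} with $A=O(1)$. Hence $q+C$ is exponentially close in $L_1(\gamma_d)$ to $\int_{|y|\le L}\chi_y^2\,(G_y+C)\,dy$.

We compare this with $h+C=\int\chi_y^2\,(h+C)\,dy$. Under the probability measure $\chi_y(x)^2\varphi(x)\,dx\,dy$, the pairs with $|y|>L$ or $|x-y|\ge\sqrt r$ have mass $o(1/\sigma)$. For all other pairs, $\varphi(x)=(1+o(1))\varphi(y)$ uniformly. Therefore
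\begin{equation}\label{eq:glue}
\|q-h\|_{L_1(\gamma_d)}\le(1+o(1))\int_{|y|\le L}e_k(y)\varphi(y)\,dy+o(1/\sigma)\,.
\end{equation}

\paragraph{Upper bound: charging the error to the boundary.}
Let $\beta(v)\coloneqq(1+|v|)^{-d-1}$ and
\[
m_k(y)\coloneqq r^{1-d}\int_{|z-y|<2\sqrt r}\beta\Bigl(\frac{y-z}{r}\Bigr)\,d|Dh|(z)\,.
\]
We claim that $e_k\le O(1)\,m_k$ everywhere. For $R\ge1$, let $B_R$ be the open ball of radius $Rr$ around $y$, and let $\theta_R\in\{0,1\}$ be a majority value of $h$ on $B_R$. The Poincar\'e inequality gives $\int_{B_R}|h-\theta_R|\le O(Rr)\,|Dh|(B_R)$. If $\theta_R\ne\theta_1$, the left side is at least $|B_1|/2=R^{-d}|B_R|/2$. So in either case,
\[
\int_{B_R}|h-\theta_1|\le O(R^{d+1}r)\,|Dh|(B_R)\,.
\]
Now use the constant model $\theta_1$, split the integral into dyadic annuli, and apply $\chi(v)^2=O((1+|v|)^{-2d-2})$. This proves the claim:
\[
e_k(y)\le O(r^{1-d})\sum_{j\ge0:\ 2^jr<2\sqrt r}2^{-j(d+1)}\,|Dh|(B_{2^j})\le O(1)\,m_k(y)\,.
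\]
Thus $Q_k\coloneqq e_k/m_k$, with $0/0=0$, is uniformly bounded. Substituting $e_k=Q_km_k$, exchanging the integrals, and writing $y=z+rv$ gives
\begin{equation}\label{eq:charge}
\int_{|y|\le L}e_k(y)\varphi(y)\,dy\le(1+o(1))\,r\int\Bigl(\int\beta(v)\,Q_k(z+rv)\,dv\Bigr)\varphi(z)\,d|Dh|(z)\,.
\end{equation}

By De Giorgi's theorem \cite[Theorem 3.59]{AFP00}, for $|Dh|$-almost every $z$, the sets $(H-z)/r$ converge in $L_{1,\mathrm{loc}}$ to a halfspace $\{x:\langle n,x\rangle>0\}$. Fix such a $z$ and any $v$. The model $F(\alpha\langle n,x-z\rangle)$ gives the first bound below, and lower semicontinuity of the perimeter gives the second:
\begin{align*}
\limsup_k e_k(z+rv)&\le e_\infty(v)\coloneqq\int_{\R^d}\chi(x-v)^2\,|F-u|\bigl(\alpha r\langle n,x\rangle\bigr)\,dx\,,\\
\liminf_k m_k(z+rv)&\ge m_\infty(v)\coloneqq\int_{n^\perp}\beta(v-x)\,dx>0\,.
\end{align*}
Both $e_\infty$ and $m_\infty$ depend only on $t=\langle n,v\rangle$, and $m_\infty(tn)$ is the integral of $\beta$ over the hyperplane $\langle n,v\rangle=t$. Consequently,
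\[
\int\beta(v)\,\frac{e_\infty(v)}{m_\infty(v)}\,dv=\int_\R e_\infty(tn)\,dt=\frac{\|F-u\|_1}{\alpha r}=\frac{\kappa(C)}{\alpha r}\,.
\]
The functions $Q_k$ are uniformly bounded, $\beta$ is integrable, and $\varphi|Dh|$ has finite mass $\Gamma(H)$. So the reverse Fatou lemma applies in \eqref{eq:charge}. Together with \eqref{eq:glue}, it gives
\[
\limsup_k\ \sigma\|q-h\|_{L_1(\gamma_d)}\le\frac{\kappa(C)\,\Gamma(H)}{1-4\delta}\,.
\]
Letting $\delta\to0$ completes the proof. \qed

\section{Discussion and Related Work}

Theorem~\ref{thm:every} answers the question of \cite{LMZ26a} about ordinary and lower-bounded approximation for a fixed set and small error. The two notions need asymptotically the same degree exactly when $C\ge C_\star$, and both stay well below sandwiching. In particular, the choice $C=0$ made in \cite{LMZ26a} is strictly more expensive than $C=0.04$, although any constant $C$ suffices for the algorithm of \cite{LMZ26b}.

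The earlier results on the optimal degree that we know of concern ordinary approximation. Halfspaces need degree $\Theta(1/\eps^2)$ \cite{Gan08,DKN10}, and the lower bounds of \cite{DKPZ21} show that the bound of \cite{PSW26} is nearly tight for polynomial threshold functions. The closest precedent for our asymptotics is the work of Ganzburg \cite{Gan08}. Following Bernstein, he relates weighted polynomial approximation on the line to approximation by entire functions. We claim no novelty for that principle, or for the unconstrained constant $\pi/2$, which goes back to Favard, Akhiezer, Krein, and Sz.-Nagy. The one-sided constant $\pi$ is due to Beurling (see \cite{Vaa85}).

Another related line of work studies band-limited majorants under additional constraints, such as prescribed zeros \cite{LS13} or monotonicity \cite{CL23}. Our problem is of mixed type, being one-sided where the target is $0$ and two-sided where it is $1$. We are not aware of an earlier sharp result for it. Several of our techniques are borrowed.
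\begin{itemize}
\item Formula \eqref{eq:W} is the interpolation method of Holt and Vaaler \cite{HV96}, developed further by Littmann \cite{Lit13}, written in probabilistic terms. What is new is the choice of nodes, for which \eqref{eq:psd} determines both $W(-1)$ and the error.
\item Adding two step approximants as in \eqref{eq:interval} is Selberg's device. The role of concentration $1/2$ in $L_1$-approximation is Logan's phenomenon \cite{DL92}.
\item The estimate on $p(\xi)e^{-\xi^2/2}$ in Lemma~\ref{lem:blowup} is the restricted-range inequality of Mhaskar and Saff \cite{MS84}.
\item Quadratic partitions of unity are standard in spectral theory, as are slicing and blow-up in the study of functionals that converge to the perimeter \cite{AFP00}.
\end{itemize}

Two questions remain. First, we characterize $\kappa(0)$ variationally and show that it lies in $(1.62,1.70)$, but we have no closed form for it. Second, Theorem~\ref{thm:every} is not uniform in $H$, so for $d\ge2$ we only bound the worst-case constant from below. It would be interesting to know whether $2c_\star^2$ is also the right constant there, or whether curved sets are harder than slabs.

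\end{document}
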